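# Order-Invariant Prequential Scores beyond Log Loss: Rigidity and the Exact Order Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation can be scored by the total loss that a readout accumulates while learning a task online. This score depends on the order of the examples. Under log loss, any Bayesian readout removes the dependence. We ask whether a deterministic online learner can do the same under another smooth strictly proper loss.

For two classes and a family of losses that includes the Brier and spherical losses, we prove that every learner with an order-invariant score is a histogram rule on a partition fixed in advance, up to label flips. If its forecasts are continuous on a connected feature space, it ignores either the features or the training data. For any number of classes and any smooth strictly proper loss that is not logarithmic, an order-invariant mixture of two fixed readouts has regret $\Omega(N^{1/3})$ on $N$ examples. For two classes the regret is $\Omega(N)$.

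Finally, we find the least possible order dependence of a score that stays within a constant, above and below, of the best of $K$ fixed readouts. When forecasts range over an interval, or over its multiclass analogue, it is exactly $(\tau_+-\tau_-)\ln K$. Here $\tau_\pm$ are the extreme curvatures of the loss relative to log loss. An explicit online rule attains this value.

## 1 Introduction

The prequential approach (Dawid, 1984) judges a learner by the sum of its losses, each example being predicted before it is used for training. Under log loss this sum is a description length, and it has become a tool for comparing networks and representations (Blier & Ollivier, 2018; Voita & Titov, 2020). Li, Bornschein & Hutter (2023) reduce its dependence on the choice of probe by switching online among many readout models.

Their paper leaves three matters open. The score changes when the data are permuted. It is unclear how to carry the method over to other losses. And a score for a sequence of tasks raises the questions of task order and of transfer between tasks.

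For log loss, the questions about order have an answer in principle. A Bayesian readout can share information between inputs and tasks in any way its prior allows, and its score is a marginal likelihood, which ignores order. One might expect each proper loss to have its own version of Bayesian learning with the same two properties. We show that the two properties conflict, and we measure the conflict.

The reason is that a proper loss charges for information at a rate that depends on the current forecast. We call this rate the *temperature*. Suppose two inputs carry information about each other. The learner pays for that information at whichever input comes first, so the two orders cost the same only if the temperatures agree. Only log loss has constant temperature.

The paper makes three contributions:

1. For two classes and losses such as the Brier loss, we show that all order-invariant learners are histogram rules. Nothing is assumed about the learner's architecture, memory, update rule or accuracy (Theorem 1).
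2. For any number of classes, we show that an order-invariant mixture of fixed readouts has polynomial regret unless the loss is logarithmic (Theorem 3).
3. We determine the exact order dependence needed to track the best of $K$ fixed readouts from both sides, for forecasts in an interval or a box, and give a rule that attains it (Theorem 4).

## 2 Background

**Prequential Scores.** Inputs lie in an arbitrary set $\mathcal X$, such as the feature space of an encoder. Labels take $C\ge2$ values. Forecasts lie in a compact subset $\mathcal P$ of the probability simplex whose interior is connected and dense in $\mathcal P$.

A *learner* is any deterministic map from a finite sequence of examples and a new input to a forecast. It is not told the sample size or the future inputs. Its score is $L=\sum_{t\le N}\ell(p_t,y_t)$. Its *order gap* is

$$G=\sup\{|L(s)-L(s')| : s \text{ a finite sequence of examples},\ s' \text{ a permutation of } s\}.$$

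The learner is *order-invariant* if $G=0$.

**Proper Losses and Temperature.** Throughout, a *smooth strictly proper loss* has the form

$$\ell(p,y)=H(p)+\nabla H(p)\cdot(e_y-p).$$

Here $H$ is infinitely differentiable on a convex neighborhood of $\mathcal P$ in the hyperplane $\sum_yp_y=1$, and $h=-\nabla^2H$ is positive definite there. This is the usual representation of a proper scoring rule (Gneiting & Raftery, 2007). We write $\ell(p)$ for the vector of losses. The divergence $d(p,q)=\langle p,\ell(q)-\ell(p)\rangle$ lies between two positive multiples of $|p-q|^2$ on $\mathcal P$.

The *temperatures* at an interior point $p$ are the eigenvalues $w_1(p),\dots,w_{C-1}(p)$ of $h$ relative to the Fisher form $J(u,u)=\sum_yu_y^2/p_y$ on $\{u:\sum_yu_y=0\}$. Let $\tau_+$ and $\tau_-$ be their supremum and infimum over the interior of $\mathcal P$. We have $\tau_+=\tau_-$ exactly when $h$ is a constant multiple of $J$, that is, when $\ell(p,y)=-\tau\ln p_y+b_y$. We call such a loss *logarithmic*.

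For two classes the labels are $0$ and $1$, the forecast $p$ is the probability of $1$, and $\mathcal P$ is an interval. Then

$$\partial_p\ell(p,0)=p\,h(p),\qquad \partial_p\ell(p,1)=-(1-p)h(p),\qquad w(p)=p(1-p)h(p).$$

These curvature ratios are classical. The number $1/\tau_+$ is the mixability constant that governs the aggregating algorithm (Vovk, 1990; Haussler, Kivinen & Warmuth, 1998; van Erven, Reid & Williamson, 2012). Vovk (2015) compares curvature with log loss in the opposite direction as well.

**Earlier Work on Order Invariance.** Dawid & Musio (2015) and Shao et al. (2019) use prequential scores with other proper losses for model selection. These scores depend on the order.

The closest result to ours is due to Fong & Holmes (2020). They consider learners that update a Gibbs posterior $\pi$ and scores of the form $\log\int g(\text{loss})\,d\pi$, and show that coherence forces $g$ to be exponential. Their argument fixes the update rule, so it leaves open whether a different learner could be order-invariant under a different loss.

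Lee & Toner (2026) ask when the final *state* of a gradient learner is order-invariant, and find that this forces an exponential family. Their setting excludes learners with more state, such as a replay buffer. We study the *score* and allow arbitrary state. Lower bounds on an algorithm's regret that hold on every sequence, as in our Theorem 4, were studied for linear losses by Gofer & Mansour (2016).

## 3 Evaluating Representations without an Order

**Order-Invariant Readouts.** For two classes we use the following condition on the loss.

> **(M)** Either $w'\ne0$ on $\mathcal P$, or else $\mathcal P$ and $h$ are symmetric about $1/2$ and $w'\neq0$ on $\mathcal P\setminus\{1/2\}$.

The Brier and spherical losses satisfy (M) on $[0,1]$. Every non-logarithmic loss satisfies it on some subinterval.

In the symmetric case, to *flip* an input means to exchange the two labels at that input and to replace the forecast $p$ there by $1-p$. A learner is a *histogram rule* if there is a fixed partition of $\mathcal X$, with a function $P_A$ for each cell $A$, such that the forecast at every $x\in A$ is $P_A(n_0,n_1)$. Here $n_y$ counts the past examples in $A$ with label $y$.

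**Theorem 1.** *Let $C=2$ and let the loss satisfy (M). On any input set, every order-invariant learner is a histogram rule, after a fixed set of inputs has been flipped in the symmetric case.*

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $\mathcal X$ is a connected topological space and that, after each history, the forecast is continuous in the new input. Then an order-invariant learner either ignores all past examples or ignores all inputs.*

The proofs are in Appendix A.1. A continuous order-invariant readout that learns anything therefore gives the same score to every representation. Under log loss, by contrast, Bayesian models with continuous likelihoods give many useful order-invariant readouts.

The theorem covers a whole evaluation pipeline with a fixed random seed, including replay, fine-tuning and switching. Taking $\mathcal X$ to be a union of tasks, it also describes transfer. An example can affect the forecast at another input only if the learner always treats the two inputs as the same, up to a flip.

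**Regret Bound.** We next give the learner the forecasts of $K$ fixed readout models. This is a favorable case, since the readouts add no order dependence of their own. The input is now the tuple $(f_1,\dots,f_K)\in\mathcal P^K$ of their forecasts, and we call the learner a *rule*. A rule is a *mixture* if its forecast is always a convex combination of the $f_k$, with arbitrary data-dependent weights. The switching strategies of Li et al. (2023) combine forecasts in this way.

Let $L_k$ be the total loss of readout $k$. Let $R(N)$ be the supremum of $L-\min_kL_k$ over sequences of length $N$.

**Theorem 3.** *Suppose that the loss is not logarithmic and $K=2$.*

1. *If $C=2$, every order-invariant mixture has $R(N)\ge cN$ for all $N$, where $c>0$ may depend on the mixture. Under (M), this holds for every order-invariant rule.*
2. *For every $C\ge2$, every order-invariant mixture has $R(N)\ge cN^{1/3}$ for all large $N$, where $c>0$ depends only on the loss and $\mathcal P$.*

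The proof is in Appendix A.2. Under log loss the Bayesian mixture has $G=0$ and $R(N)\le\ln2$. So for convex $\mathcal P$, an order-invariant mixture with constant regret exists if and only if the loss is logarithmic.

**The Order Gap of Model Selection.** We now ask how small a nonzero gap can be. Call a rule a *selector* if $|L-\min_kL_k|$ is bounded over all sequences. The bound may be arbitrarily large and may depend on $K$. The requirement is two-sided: like the Bayesian mixture code, the score reports the loss of the best readout up to a bounded term.

Call $\mathcal P$ a *box* if, for some constants $c_{yz}$,

$$\Omega:=\{\ell(p)+t\mathbf 1:p\in\mathcal P,\ t\in\mathbb R\}=\{v\in\mathbb R^C: v_y-v_z\le c_{yz}\text{ for all }y\neq z\}.$$

For two classes every interval is a box. For the multiclass Brier loss, $\{p:|p_y-p_z|\le c\text{ for all }y,z\}$ is a box when $0<c\le1/(C-1)$.

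**Theorem 4.** *Let $C,K\ge2$ and let $\mathcal P$ be a box. The smallest order gap of a selector is exactly*

$$(\tau_+-\tau_-)\ln K .$$

*Algorithm 1 attains it, and satisfies $0\le L-\min_kL_k\le\tau_+\ln K$ on every sequence.*

The proof is in Appendix A.3. Identifying one of $K$ readouts takes $\ln K$ nats, and the order of the data decides at which temperature they are paid for. The upper bound $\tau_+\ln K$ is that of the aggregating algorithm. So the optimal gap costs nothing in this guarantee, and allowing a larger constant does not reduce the gap.

**Computing the Score Online.** Each $v\in\Omega$ has a unique representation $v=\ell(p(v))+T(v)\mathbf 1$. Define

$$B_\tau(L_1,\dots,L_K)=-\tau\ln\Big(\frac1K\sum_ke^{-L_k/\tau}\Big),\qquad B_0=\min_kL_k .$$

The aggregating algorithm keeps its loss below $B_{\tau_+}$. Algorithm 1 also keeps it above $B_{\tau_-}$. Neither bound depends on the order.

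> **Algorithm 1: Selection between two temperatures**
>
> Start with $L=L_1=\dots=L_K=0$. In each round:
>
> 1. Receive the readout forecasts $f_1,\dots,f_K$.
> 2. For each label $y$, set $v_y^\pm=B_{\tau_\pm}\big(L_1+\ell(f_1,y),\dots,L_K+\ell(f_K,y)\big)$.
> 3. Find $s\in[0,1]$ such that $v=sv^++(1-s)v^-$ has $T(v)=L$.
> 4. Forecast $p(v)$.
> 5. Observe the label and update $L,L_1,\dots,L_K$.

A round takes $O(KC)$ operations and one scalar root search. For the binary Brier loss, $p(v)=(1+v_0-v_1)/2$ and $T(v)=v_0-p(v)^2$.

## 4 Examples

**Common Losses.** The table evaluates Theorem 4 for two classes, with $0<a<1/2$. The last three losses satisfy (M).

| Loss | $\ell(p,1)$ | $\mathcal P$ | $w(p)$ | Smallest gap |
|---|---|---|---|---|
| Log | $-\ln p$ | $[a,1-a]$ | $1$ | $0$ |
| Brier | $(1-p)^2$ | $[0,1]$ | $2p(1-p)$ | $\frac12\ln K$ |
| Spherical | $-p/\sqrt{p^2+(1-p)^2}$ | $[0,1]$ | $\frac{p(1-p)}{(p^2+(1-p)^2)^{3/2}}$ | $\frac1{\sqrt2}\ln K$ |
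| Boosting | $\sqrt{(1-p)/p}$ | $[a,1-a]$ | $\frac1{2\sqrt{p(1-p)}}$ | $\big(\frac1{2\sqrt{a(1-a)}}-1\big)\ln K$ |

For the Brier and spherical losses $\tau_-=0$, so the unavoidable gap is as large as the whole complexity term $\tau_+\ln K$.

**Rescoring a Bayesian Mixture.** Keeping the Bayesian mixture and changing only the loss does much worse. Take the constant readouts $1/4$ and $3/4$, a uniform prior, and $N/2$ labels of each kind.

If the labels alternate $1,0,1,0,\dots$, the forecasts alternate between $1/2$ and $5/8$. Each pair then costs $41/64$ in Brier loss. If all ones come first, the deviations of the forecasts from $3/4$ have a bounded sum, and the total loss is $\frac{40}{64}\cdot\frac N2+O(1)$. The two orders differ by $N/128-O(1)$. Under Algorithm 1, any two orders differ by at most $\frac12\ln2$.

## 5 Conclusions & Future Work

Under the losses covered by Theorem 1, an order-invariant learner can share information between inputs only by pooling them. Under every smooth strictly proper loss that is not logarithmic, an order-invariant mixture has polynomial regret. For selection among fixed readouts with forecasts in a box, the order dependence can nevertheless be held at an exactly known level that does not grow with the data.

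Several questions remain. Theorem 1 is proved only for two classes and under (M), and it concerns exact invariance. We do not know whether the exponent $1/3$ in Theorem 3 can be raised to $1$ for more than two classes. The lower bound in Theorem 4 uses both sides of the selector condition, and we have not determined the gap for rules that may beat the best readout by an unbounded amount. The 0/1 loss is not strictly proper and is outside our assumptions.

## References

- L. Blier and Y. Ollivier. The description length of deep learning models. *NeurIPS*, 2018.
- A. P. Dawid. Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 147, 1984.
- A. P. Dawid and M. Musio. Bayesian model selection based on proper scoring rules. *Bayesian Analysis*, 10, 2015.
- E. Fong and C. C. Holmes. On the marginal likelihood and cross-validation. *Biometrika*, 107, 2020.
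- T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.
- D. Haussler, J. Kivinen and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory*, 44, 1998.
- Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33, 1977.
- T. Lee and W. Toner. Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.
- Y. Li, J. Bornschein and M. Hutter. Evaluating representations with readout model switching. *ICLR*, 2023.
- S. Shao, P. E. Jacob, J. Ding and V. Tarokh. Bayesian model comparison with the Hyvärinen score: computation and consistency. *Journal of the American Statistical Association*, 114, 2019.
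- T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13, 2012.
- E. Voita and I. Titov. Information-theoretic probing with minimum description length. *EMNLP*, 2020.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
- V. Vovk. The fundamental nature of the log loss function. In *Fields of Logic and Computation II*, 2015.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Appendix

The score of an order-invariant learner is a function $\Phi(S)$ of the multiset $S$ of examples. Its forecast $p$ at $x$ satisfies $\ell(p,y)=\Phi(S+(x,y))-\Phi(S)$ for every $y$. So the forecast also depends on the history only through $S$, and we write it as $p(x|S)$. Since the loss is bounded on $\mathcal P$, for fixed $S,S'$ we have

$$\sup_Z|\Phi(S+Z)-\Phi(S'+Z)|<\infty. \tag{1}$$

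### A.1 Proof of Rigidity

In the symmetric case we add a constant to $\ell(\cdot,1)$ so that $\ell(p,y)=\ell(1-p,1-y)$. This does not affect order invariance. Flipping an input then turns an order-invariant learner into another one.

Let $\lambda(p)=\ell(p,0)-\ell(p,1)$, so that $\lambda'=h>0$. Define the *interaction*

$$c(x,x'|S)=\lambda\big(p(x|S+(x',1))\big)-\lambda\big(p(x|S+(x',0))\big).$$

It equals $-\sum_{y,z}(-1)^{y+z}\Phi(S+(x,y)+(x',z))$, so it is symmetric in $x$ and $x'$.

Define $\psi$ by $\psi(\lambda(p))=\ell(p,0)$. At the point $\lambda=\lambda(p)$ we have $\ell(p,y)=\psi(\lambda)-y\lambda$, $\psi'(\lambda)=p$ and $\psi''(\lambda)=1/h(p)$.

Fix $S$ and $x\ne x'$. Let $\alpha,\beta$ be the $\lambda$-values of the forecasts at $x,x'$. Let $\alpha_z$ be the value at $x$ after adding $(x',z)$, and $\beta_y$ the value at $x'$ after adding $(x,y)$. Thus $c=\alpha_1-\alpha_0=\beta_1-\beta_0$. The two orders of these examples give

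$$\psi(\alpha)-y\alpha+\psi(\beta_y)-z\beta_y=\psi(\beta)-z\beta+\psi(\alpha_z)-y\alpha_z .$$

The cases $(y,z)=(0,0),(1,0),(0,1)$ yield

$$\alpha=\alpha_0+\psi(\beta_1)-\psi(\beta_0),\quad \beta=\beta_0+\psi(\alpha_1)-\psi(\alpha_0),\quad \psi(\alpha)-\psi(\alpha_0)=\psi(\beta)-\psi(\beta_0). \tag{2}$$

As $0\le\psi'\le1$, the value $\beta$ lies between $\beta_0$ and $\beta_1$. So an example at $x$ changes the $\lambda$-value at $x'$ by at most $|c|$, and not at all if $c=0$.

**Lemma 5.** *Let $\theta\in\mathcal P$ with $w'(\theta)\neq0$. There is $\varepsilon>0$ with the following property. If $c(x,x'|S)\ne0$ and both forecasts $p(x|S+(x',z))$ are within $\varepsilon$ of $\theta$, then $p(x'|S)=p(x|S)$ or, in the symmetric case, $p(x'|S)=1-p(x|S)$.*

*Proof.* By (2), $F(\alpha_0,\beta_0,c)=0$, where

$$F(a,b,c)=\psi\big(a+\psi(b+c)-\psi(b)\big)-\psi(a)-\psi\big(b+\psi(a+c)-\psi(a)\big)+\psi(b).$$

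Put $p=\psi'(a)$ and $q=\psi'(b)$. The first two terms together equal

$$cpq+\frac{c^2}2\Big(\frac p{h(q)}+\frac{q^2}{h(p)}\Big)+O(c^3),$$

and $F$ is antisymmetric in $a,b$. Hence $F=c^2F_1$ for a smooth function $F_1$ with

$$F_1(b,b,c)=0,\qquad F_1(a,b,0)=\frac{w(p)-w(q)}{2h(p)h(q)} .$$

Suppose that the lemma fails along a sequence with $\varepsilon\to0$. Then $\alpha_0\to\lambda(\theta)$, $c\to0$ and $F_1(\alpha_0,\beta_0,c)=0$. Along a subsequence, $\beta_0\to\lambda(\theta')$ with $w(\theta')=w(\theta)$. By (M), either $\theta'=\theta$, or the loss is symmetric and $\theta'=1-\theta$. Flipping $x'$ reduces the second case to the first.

At $(\lambda(\theta),\lambda(\theta),0)$ we have $\partial_aF_1=w'(\theta)/(2h(\theta)^3)\neq0$. Near that point, $F_1$ therefore vanishes only when $a=b$. So eventually $\alpha_0=\beta_0$, and (2) gives $\alpha=\beta$, a contradiction. ∎

The next lemmas turn this local statement into a global one. Fix $x$. For $m=(m_0,m_1)\in\mathbb N^2$, let $S+m$ denote $S$ with $m_y$ further copies of $(x,y)$, and put $p_S(m)=p(x|S+m)$.

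The *children* of $m$ are $m+e_0$ and $m+e_1$. A *path* moves from a point to one of its children at each step. A set is *saturated* if, whenever it contains two of $m,m+e_0,m+e_1$, it contains the third. We use three facts.

**(S1)** The set $\{m:p_S(m)=p_{S'}(m)\}$ is saturated. Indeed, exchanging two labels at $x$ gives

$$\lambda(p_S(m))=\ell(p_S(m+e_1),0)-\ell(p_S(m+e_0),1), \tag{3}$$

and each of the three functions in (3) is strictly monotone.

**(S2)** Every level set of $D(m)=\Phi(S+m)-\Phi(S'+m)$ is saturated. Indeed,

$$D(m+e_y)-D(m)=\ell(p_S(m),y)-\ell(p_{S'}(m),y).$$

These two increments both vanish if the forecasts agree, and have strictly opposite signs otherwise.

**(S3)** A saturated set that contains a path of $n$ steps from $m$ contains all $m+v$ with $v\in\mathbb N^2$ and $|v|:=v_0+v_1\le n$. Indeed, if it contains the row $|v|=t$ and one point of the next row, saturation fills that next row.

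**Lemma 6.** *If $p_S=p_{S'}$ along an infinite path, then $p_S=p_{S'}$ on all of $\mathbb N^2$.*

*Proof.* By (S1) and (S3), the forecasts agree on a quadrant $m^*+\mathbb N^2$. So $D$ is constant there, and we subtract this constant from $D$.

Suppose $m_0^*\ge1$, and put $m^j=m^*-e_0+je_1$. Since $D(m^j+e_0)=0$, (S2) shows that $D(m^{j+1})-D(m^j)$ has the sign of $D(m^j)$. Thus $D(m^j)$ is monotone and $|D(m^j)|$ is nondecreasing.

By (1), the increments of this sequence tend to zero. Hence $p_S(m^j)-p_{S'}(m^j)\to0$, and so

$$D(m^j)=\ell(p_{S'}(m^j),0)-\ell(p_S(m^j),0)\to0 .$$

It follows that $D(m^j)=0$ for every $j$. So $D$ vanishes on the larger quadrant based at $m^*-e_0$. Repeating the argument in both directions gives $D=0$ on $\mathbb N^2$. ∎

Call $x$ *inert* if $p(x|S)$ does not depend on $S$.

**Lemma 7.**

1. *Starting from $S$, draw labels at $x$ from the learner's own forecasts, and let $m^t$ be their counts. There is a random $\theta\in\mathcal P$ such that, for each $S'$, almost surely $p_{S'}(m^t)\to\theta$. If $\theta$ is almost surely constant, that constant is $p(x|S)$.*
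2. *If $x$ is not inert, then $p(x|S+(x,0))<p(x|S)<p(x|S+(x,1))$ for every $S$. The limits $\theta_y(x)=\lim_jp(x|S+j(x,y))$ do not depend on $S$, and $\theta_0(x)<\theta_1(x)$.*

*Proof.* For part 1, the process

$$\Phi(S'+m^t)-\Phi(S+m^t) \tag{4}$$

is bounded by (1) and has conditional drift $d(p_S(m^t),p_{S'}(m^t))\ge0$. So it converges, the drifts are summable, and $p_{S'}(m^t)-p_S(m^t)\to0$ almost surely.

For $S'=S+(x,y)$, the process (4) equals $\ell(p_S(m^t),y)$. Hence $p_S(m^t)$ converges to some $\theta$, and $\ell(p(x|S),y)\le\mathbb E\,\ell(\theta,y)$ for both $y$. For constant $\theta$, these two inequalities force $p(x|S)=\theta$.

For part 2, draw the labels starting from $S+(x,y)$. Add the two processes (4) obtained by comparing this start with $S$ and with $S+2(x,y)$. The sum is the bounded submartingale

$$W_t=\ell(p_{S+(x,y)}(m^t),y)-\ell(p_S(m^t),y).$$

It tends to zero by part 1, so $W_0\le0$.

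Suppose $W_0=0$. Then all drifts vanish almost surely, so $p_{S+(x,y)}=p_S$ along an infinite path. Lemma 6 gives $p_S(m+e_y)=p_S(m)$ for every $m$, and then (3) shows that $p_S$ is constant. By part 1, applied from an arbitrary start, $x$ is inert.

Thus $W_0<0$ for both $y$, which gives the strict inequalities. The limits $\theta_y(x)$ exist by monotonicity. They do not depend on $S$, by (1) and the convergence $\Phi(S+j(x,y))/j\to\ell(\theta_y(x),y)$. ∎

**Lemma 8.** *Let $x\neq x'$, and suppose that $c(x,x'|S+m)\ne0$ for some $m$. Then, possibly after flipping $x'$ in the symmetric case, we have $p(x'|S+m)=p(x|S+m)$ and $c(x,x'|S+m)>0$ for every $m$.*

*Proof.* Write $p(m)$, $q(m)$ and $c(m)$ for the forecast at $x$, the forecast at $x'$ and their interaction. The input $x$ is not inert.

The set $\{c=0\}$ is the set on which $p_{S+(x',0)}$ and $p_{S+(x',1)}$ agree. The set $\{q=p\}$ is the zero set of

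$$D(m)=\Phi(S+(x,1)+m)-\Phi(S+(x',1)+m).$$

Both sets are therefore saturated.

By Lemma 7(2), some point has $p\ne1/2$. Apply Lemma 7(1) from that point. We obtain $\theta\neq1/2$ and an infinite path $m^t$ such that, for $|v|\le2$ and $z\in\{0,1\}$,

$$p(m^t+v)\to\theta,\qquad p_{S+(x',z)}(m^t+v)\to\theta .$$

In particular $c(m^t+v)\to0$. By (M), $w'(\theta)\neq0$, so Lemma 5 applies at all these points once $t$ is large.

By Lemma 6, $c(m^t)\neq0$ for infinitely many $t$. Take such a $t$, sufficiently large. After flipping $x'$ if necessary, Lemma 5 gives

$$c(m^t)\ne0\quad\text{and}\quad q(m^t)=p(m^t). \tag{5}$$

We claim that (5) passes from $t$ to $t+1$. Since $\lambda(q)$ changes by at most $|c|$ per step, $q$ is close to $\theta$ at all $m^t+v$ with $|v|\le2$. As $\theta\ne1/2$, the alternative $q=1-p$ is excluded there. At these points, $c\neq0$ therefore implies $q=p$.

Because $\{c=0\}$ is saturated, $c$ is nonzero at some child of $m^t$ and at some child of that child. So $\{q=p\}$ contains a path of two steps from $m^t$. By (S3), it contains $m^{t+1}$ and both its children. By symmetry of the interaction and Lemma 7(2),

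$$c(m^{t+1})=\lambda(p(m^{t+1}+e_1))-\lambda(p(m^{t+1}+e_0))>0. \tag{6}$$

This proves the claim.

Hence $D$ vanishes along an infinite path. By (S2) and Lemma 6, it vanishes everywhere. So $q=p$ everywhere, and the computation in (6) gives $c>0$ everywhere. ∎

*Proof of Theorem 1.* Fix $x\ne x'$. By Lemma 8, applied to each of the two inputs, adding examples at $x$ or $x'$ never changes whether $c(x,x'|S)$ is positive, negative or zero. Among multisets obtained from $S$ by such additions, there are thus three possibilities.

- If $c>0$, an added $(x,y)$ can be replaced by $(x',y)$ without changing $\Phi$.
- If $c<0$, the loss is symmetric and an added $(x,y)$ can be replaced by $(x',1-y)$.
- If $c=0$, examples at either input leave the forecast at the other unchanged.

We show that the same possibility holds for all $S$. Suppose $c\ne0$ for some $S$, so that $x'$ is not inert. For an arbitrary $S$, consider

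$$\rho(S)=\lim_{i\to\infty}\lim_{j\to\infty}\frac{\Phi(S+j(x,0)+i(x',1))-\Phi(S+j(x,0))}{i}.$$

By Lemma 7(2), this equals $\ell(\theta_0(x'),1)$ in the first case, and the different value $\ell(\theta_1(x'),1)$ in the other two. By (1), $\rho$ does not depend on $S$. So $c>0$ for one $S$ implies $c>0$ for all $S$. Flipping $x'$ gives the same conclusion for $c<0$.

Any two inputs are therefore either interchangeable in $\Phi$ up to a flip, or never influence each other. Interchangeability up to a flip is an equivalence relation. Take its classes as cells, and flip inputs to agree with one representative per cell. The forecast is then the same throughout a cell, and depends only on the label counts in that cell. ∎

*Proof of Corollary 2.* If all inputs are inert, the learner ignores the past. Otherwise, fix an input $x$ that is not inert. The set of $x'$ with $p(x'|(x,1))>p(x'|(x,0))$ is open and contains $x$. By the preceding proof and Lemma 7(2), it equals the closed set $\{x':p(x'|S)=p(x|S)\text{ for all }S\}$. It is therefore all of $\mathcal X$. So there is a single cell and no flip. ∎

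### A.2 Proof of the Regret Bound

We first record two identities. At an interior point $p$, let $u^1,\dots,u^{C-1}$ be a $J$-orthonormal eigenbasis of $h$. The derivative of $\ell(p)$ in a direction $u$ is the vector $r(u)$ with $r(u)_y=-h(u,e_y-p)$. In particular $r(u^i)_y=-w_iu^i_y/p_y$. For $u=\sum_is_iu^i$, we get $\langle p,r(u)\rangle=0$ and

$$h(u,u)=-\langle u,r(u)\rangle=\sum_iw_is_i^2,\qquad \operatorname{Var}_p r(u)=\sum_iw_i^2s_i^2. \tag{7}$$

*Proof of Theorem 3(1).* Since $w$ is not constant, there is an interval $[a,b]\subset\mathcal P$, not containing $1/2$, on which $w'\ne0$. Use the inputs $(s,b)$ with $a\le s\le(a+b)/2$. A mixture forecasts in $[a,b]$ on these inputs, so Theorem 1 applies with that interval. Under (M), it applies to every rule.

Suppose that two distinct inputs $(s,b)$ and $(s',b)$ share a cell. Their forecasts are always equal or always sum to one, whereas $s\ne s'$ and $s+s'\ne1$. In each round, present one of the two at random and draw its label from readout 1. The expected excess loss over readout 1 is at least a positive constant per round.

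Otherwise all cells are singletons. On a sequence of distinct inputs, the forecast is then the fixed function $p(\cdot|\emptyset)$. At each input, it is at distance at least $(b-a)/4$ from one of the readouts. For some readout this happens at infinitely many inputs. Present $N$ of those inputs, with labels drawn from that readout. The expected regret is again at least $cN$. ∎

*Proof of Theorem 3(2).* Put $\omega(p,u)=\operatorname{Var}_pr(u)/h(u,u)$. By (7), this continuous function of an interior point and a direction is not constant. It therefore takes all values in some interval along a compact path of pairs $(p,u)$ with $|u|=1$.

For large $M$, choose $M$ pairs $(p^{(i)},u^{(i)})$ on this path whose values $\omega_i$ are separated by at least $c_1/M$. Use the inputs $x_i=(p^{(i)},p^{(i)}+\delta u^{(i)})$.

Let $p,p'$ lie on the segment between the two forecasts in $x_i$, and put $r=\ell(p')-\ell(p)$. Taylor expansion gives

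$$|\mathbb E_pr^2-2\omega_i\,\mathbb E_pr|\le A\delta\,\mathbb E_pr, \tag{8}$$

where $A$ does not depend on $i$ or $M$. Take $\delta=c_1/(2AM)$.

Fix $S$ and $i\ne j$. Let $p,q$ be the forecasts at $x_i,x_j$. Let $p^z$ be the forecast at $x_i$ after $(x_j,z)$, and $q^y$ the forecast at $x_j$ after $(x_i,y)$. Order invariance says that

$$\Gamma_{yz}:=\ell(p^z,y)-\ell(p,y)=\ell(q^y,z)-\ell(q,z).$$

Average over independent $y\sim p$ and $z\sim q$. Applying (8) to each of the two expressions shows that $\mathbb E\Gamma^2$ is within $A\delta\,\mathbb E\Gamma$ of both $2\omega_i\mathbb E\Gamma$ and $2\omega_j\mathbb E\Gamma$. Since $|\omega_i-\omega_j|>A\delta$, we get $\mathbb E\Gamma=\mathbb E\Gamma^2=0$. All label probabilities are positive, so $\Gamma=0$. The forecast at $x_i$ thus depends only on the examples at $x_i$.

Now choose one of the two readouts uniformly at random, and draw $n=\lfloor c_2/\delta^2\rfloor$ labels from it at each input. For small $c_2$, Pinsker's inequality shows that the two possible laws of the labels at any one input are within $1/2$ in total variation. Every forecast is at distance at least $\delta/2$ from one of the readouts. So the expected excess loss is at least $c_3\delta^2$ in every round.

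The expected regret is therefore at least a constant times $M$, after $nM=O(M^3)$ rounds. Pad the sequence to length $N$ with inputs on which the readouts agree. This leaves the regret of a mixture unchanged. ∎

### A.3 Proof of the Exact Order Gap

Since $h$ is positive definite, $p(v)$ and $T(v)$ are smooth. By properness, $T(v)=\min_{p\in\mathcal P}\langle p,v-\ell(p)\rangle$, so $T$ is nondecreasing in each coordinate. Also $T(v+t\mathbf 1)=T(v)+t$.

The first statement of the next lemma is the known curvature criterion for mixability (van Erven et al., 2012). The same computation gives the other two.

**Lemma 9.** *Let $f_k\in\mathcal P$, let $\pi$ be a probability vector, and for $\tau>0$ put $v_y=-\tau\ln\sum_k\pi_ke^{-\ell(f_k,y)/\tau}$. Then $v\in\Omega$, and the following hold.*

1. *If $\tau\ge\tau_+$, then $T(v)\ge0$.*
2. *If $\tau\le\tau_-$, then $T(v)\le0$.*
3. *Let $u$ be an eigenvector at an interior point $p$ with temperature $w<\tau$. For all small $\delta>0$, if every $f_k$ equals $p$ or $p+\delta u$, then $T(v)\ge0$.*

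*Proof.* Since $\mathcal P$ is a box, the set of positive vectors $\zeta$ with $-\tau\ln\zeta\in\Omega$ is defined by linear inequalities. It is convex, which gives $v\in\Omega$. On this set put $g(\zeta)=\exp(-T(-\tau\ln\zeta)/\tau)$. Then $g=1$ at each point $e^{-\ell(f_k)/\tau}$.

Let $\zeta$ move along a line. Put $v=-\tau\ln\zeta$, $p=p(v)$ and $u=p'$. Then $v''=(v')^2/\tau$ coordinatewise, and $v'=r(u)+T'\mathbf 1$. Hence

$$T'=\langle p,v'\rangle,\qquad T''=-h(u,u)+\langle p,(v')^2\rangle/\tau .$$

By (7),

$$g''=\frac g{\tau^2}\big(\tau h(u,u)-\operatorname{Var}_pr(u)\big)=\frac g{\tau^2}\sum_iw_i(\tau-w_i)s_i^2 .$$

So $g$ is convex for $\tau\ge\tau_+$ and concave for $\tau\le\tau_-$. This holds in the interior, and by continuity on the whole set. Jensen's inequality gives statements 1 and 2.

For statement 3, consider the segment from $e^{-\ell(p)/\tau}$ to $e^{-\ell(p+\delta u)/\tau}$, parametrized by $[0,1]$. Along it, $v'/\delta\to r(u)$ uniformly as $\delta\to0$. Hence $g''>0$ on the segment for small $\delta$, and Jensen's inequality applies again. ∎

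*Proof of Theorem 4, upper bound.* The quantity $B_\tau$ is nondecreasing in $\tau$, and $B_\tau-\tau\ln K$ is nonincreasing. We show by induction that

$$B_{\tau_-}\le L\le B_{\tau_+}. \tag{9}$$

Initially all three are zero. If (9) holds before a round, Lemma 9 gives $v^\pm\in\Omega$ and

$$T(v^-)\le B_{\tau_-}\le L\le B_{\tau_+}\le T(v^+).$$

When $\tau_-=0$, the claims about $v^-$ hold for a different reason. The set $\Omega$ is closed under coordinatewise minima, and $v^-\le L_k\mathbf 1+\ell(f_k)$ for a leading readout $k$.

Since $\Omega$ is convex and $T$ is continuous, the required $s$ exists. After the label $y$, the new total loss is $L+\ell(p(v),y)=v_y\in[v_y^-,v_y^+]$. This proves (9).

Both ends of (9) are order-invariant, and they differ by at most $(\tau_+-\tau_-)\ln K$. Both lie between $\min_kL_k$ and $\min_kL_k+\tau_+\ln K$. ∎

*Proof of Theorem 4, lower bound.* Consider a selector with gap $G$. Fix $\varepsilon\in(0,\tau_+)$ and put $\tau=\tau_-+\varepsilon$. Choose interior points $p_A,p_B$ with eigenvectors $u_A,u_B$ whose temperatures are above $\tau_+-\varepsilon$ and below $\tau$, respectively.

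We use $2K$ inputs. At input $a_k$, readout $k$ forecasts $p_A+\delta u_A$ and all other readouts forecast $p_A$. The input $b_k$ is defined in the same way from $p_B$ and $u_B$. Take $\delta>0$ so small that both segments are interior and:

- $d(p,q)\ge(\tau_+-\varepsilon)\,\mathrm{KL}(p\|q)$ for $p,q$ on the segment from $p_A$ to $p_A+\delta u_A$;
- Lemma 9(3) holds for $p_B$, $u_B$ and $\tau$;
- $|\ell(p_A+\delta u_A,y)-\ell(p_A,y)|\le\varepsilon$ for all $y$.

For a multiset $S$ of examples at these inputs, let $U(S)$ be the largest score over its orders. Define

$$M_k(S)=L_k(S)+\sup_{S'}\big(U(S')-L_k(S')\big),\qquad F_\sigma=-\sigma\ln\sum_ke^{-M_k/\sigma}.$$

The suprema are finite because the rule is a selector. For every history,

$$U-G\le L\le U\le M_k,$$

and $F_\sigma-L$ is bounded over all histories for each $\sigma>0$.

*Step 1: labels from one readout.* Start from any history, cycle through all $2K$ inputs, and draw the labels from readout $k$. Call this law $Q_k$. We claim that $E_k:=M_k-U$ tends to zero almost surely.

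If $p$ is the forecast at $x$ after a worst order of $S$, then $U(S+(x,y))\ge U(S)+\ell(p,y)$ for all $y$. By properness, $E_k$ is a nonnegative supermartingale whenever the labels come from readout $k$, for any input schedule. So it converges.

Given $\gamma>0$, choose $S^*$ with $E_k(S^*)\le\gamma^2$. For large $t$, extend $S^*$ by labels from readout $k$ until it has as many examples at each input as our process has at time $t$. By Markov's inequality, this extension has $E_k>\gamma$ with probability at most $\gamma$.

At each input, the two count vectors have the same total. Each is a fixed vector plus a multinomial vector with the same positive probabilities. By the local limit theorem, their total variation distance tends to zero. Hence $Q_k(E_k>\gamma)\le\gamma+o(1)$ at time $t$, which proves the claim.

*Step 2: labels from the rule.* Start from any history. Cycle either through all $2K$ inputs or through $b_1,\dots,b_K$, and draw each label from the rule's own forecast $p_t$. Call this law $P$, and put $\Delta_k=\sum_td(p_t,f_{k,t})$.

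The increments of $L_k-L$ have conditional mean $d(p_t,f_{k,t})$ and conditional second moment at most a constant times that mean. We use the convergence theorem and the strong law for square-integrable martingales (Williams, 1991, §§12.13–12.14). They show that, almost surely, $L_k-L$ converges on $\{\Delta_k<\infty\}$ and tends to $+\infty$ on $\{\Delta_k=\infty\}$.

Since $\min_kL_k-L$ is bounded, some $\Delta_k$ is finite. Only one is finite, because any two readouts disagree at some $b_j$.

*Step 3: $F_{\tau_+}-L\le G$ after every history.* Use the cycle through all $2K$ inputs. We transfer Step 1 from $Q_k$ to $P$ by a standard absolute continuity argument (compare Kabanov, Liptser & Shiryaev, 1977). The likelihood ratio $Z_t$ of $P$ to $Q_k$ satisfies

$$\ln Z_t\le\sum_{s\le t}\Big(\frac{p_s(y_s)}{f_{k,s}(y_s)}-1\Big).$$

Under $P$, each term has conditional mean and second moment $O(d(p_s,f_{k,s}))$. So $\sup_tZ_t<\infty$ almost surely on $\{\Delta_k<\infty\}$.

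The restriction of $P$ to $\{\sup_tZ_t\le z\}$ is at most $zQ_k$. By Step 1, $E_k\to0$ holds $P$-almost surely on $\{\Delta_k<\infty\}$. On that event,

$$F_{\tau_+}-L\le M_k-L\le E_k+G\to G .$$

By Step 2, these events cover almost every outcome. By Lemma 9(1) and properness, $F_{\tau_+}-L$ is a bounded submartingale under $P$. Its initial value is therefore at most $G$.

*Step 4: a lower bound on the score.* Now cycle only through $b_1,\dots,b_K$. By Lemma 9(3), $F_\tau-L$ is a bounded submartingale under $P$. By Step 2, one readout leads all others by a margin that tends to infinity, so $F_\tau-F_{\tau_+}\to0$. Step 3 then shows that the limit of $F_\tau-L$ is at most $G$, and hence so is its initial value. Thus, after every history,

$$L\ge\min_kM_k-(\tau_-+\varepsilon)\ln K-G. \tag{10}$$

*Step 5: an upper bound on the score.* Start from any history and choose $\kappa$ uniformly from $\{1,\dots,K\}$. Cycle through $a_1,\dots,a_K$ for $n$ rounds, with labels from readout $\kappa$. Let $\bar p_t$ be the posterior mean of $f_{\kappa,t}$ given the earlier labels.

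At the end, $L\le M_\kappa$. Taking expectations and using properness, the initial values therefore satisfy

$$\frac1K\sum_kM_k-L\ \ge\ \sum_{t\le n}\mathbb E\,d(f_{\kappa,t},p_t)\ \ge\ \sum_{t\le n}\mathbb E\,d(f_{\kappa,t},\bar p_t)\ \ge\ (\tau_+-\varepsilon)\,I(\kappa;y_1,\dots,y_n).$$

The labels identify $\kappa$ in the limit, so the mutual information tends to $\ln K$. Thus, after every history,

$$L\le\max_kM_k-(\tau_+-\varepsilon)\ln K. \tag{11}$$

*Step 6: a near tie.* By strict properness, some label $y$ has $\ell(p_A+\delta u_A,y)>\ell(p_A,y)$. Each example $(a_k,y)$ raises $M_k$, relative to all the others, by a fixed amount in $(0,\varepsilon]$. So some history has $\max_kM_k-\min_kM_k\le\varepsilon$. At that history, (10) and (11) give

$$G\ge(\tau_+-\tau_--2\varepsilon)\ln K-\varepsilon .$$

Letting $\varepsilon\to0$ completes the proof. ∎
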